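\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{Optimal rates and constants for the asymmetric Laplace approximation of randomly standardised sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
A sum of $n$ independent centred random variables with common variance, standardised by an independent beta random variable and given a random drift, is approximately asymmetric Laplace. Daly, Gaunt and Sutcliffe gave error bounds of order $n^{-1/2}$ in the Kolmogorov and Wasserstein distances, and of order $n^{-1}$ for smooth test functions when the third moments vanish. We determine how far these rates can be improved. Let the asymmetry parameter be fixed and non-zero. For summands with bounded third absolute moments, the total variation distance is $O(n^{-1/4})$. If the third moments vanish and the fourth moments are bounded, then the Kolmogorov and Wasserstein distances are $O(n^{-3/4})$, and the rate $n^{-1}$ holds for Lipschitz test functions with a $1/2$-H\"older derivative. None of these exponents can be improved for any i.i.d.\ lattice summands satisfying the moment conditions. For the three distances we also find the best possible leading constants, which involve the Hurwitz zeta function and are attained by Rademacher summands. In the symmetric case, the optimal exponents $1/4$, $3/4$, $3/4$ become $1/2$, $1/2$, $1$.
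\end{abstract}

\noindent{\bf Keywords:} asymmetric Laplace distribution; random standardisation; optimal rate of convergence; asymptotically best constant; Hurwitz zeta function

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05; 62E17; Secondary 41A30

\section{Introduction}\label{sec1}

In 1945, Carl-Gustav Esseen \cite{e45} showed that the error in the central limit theorem for lattice random variables contains a sawtooth term of order $n^{-1/2}$. This term is the reason why matching moments, which speed up convergence for smooth test functions, need not do so in the Kolmogorov or Wasserstein distances (see \cite[Remark 3.5]{g16}). It also led Esseen \cite{e56} to the asymptotically best constant in the Berry--Esseen theorem. In this paper, we study the corresponding questions for a sum whose standardisation is random, and find that the answers involve different powers of $n$.

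We write $\|\cdot\|$ for the essential supremum norm and $\|\cdot\|_1$ for the $L^1(\R)$ norm. Our distances have the form $\sup_{f\in\mathcal{H}}|\E[f(X)]-\E[f(Y)]|$. Indicators of Borel sets, indicators of half-lines, and Lipschitz functions with $\|f'\|\leq1$ give the total variation, Kolmogorov and Wasserstein distances $\dTV$, $\dK$ and $\dW$. For $0<\gamma\leq1$, we denote by $d_{1,1+\gamma}$ the distance given by the differentiable $f$ with $\|f'\|\leq1$ and $|f'(x)-f'(y)|\leq|x-y|^\gamma$ for all $x,y$.

For $a\in\R$ and $\sigma>0$, the asymmetric Laplace distribution $\mathrm{AL}(0,a,\sigma)$ has characteristic function $(1+\sigma^2t^2/2-\ii at)^{-1}$; see the monograph \cite{kkp01}. It is the law of
\[
Z=\sigma UN+aU^2,
\]
where $N$ is standard normal and $U$ is independent of $N$ with density $2u\e^{-u^2}$, $u>0$. Throughout the paper, $n\geq2$ and $X_1,\ldots,X_n$ are independent random variables with mean zero, variance $\sigma^2$ and finite third absolute moments. With $B_{n-1}\sim\mathrm{Beta}(1,n-1)$ independent of the $X_i$, we put
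\begin{equation}\label{wn}
W_n=\sqrt{B_{n-1}}\sum_{i=1}^nX_i+anB_{n-1},\qquad L_m=\frac{1}{\sigma^mn^{m/2}}\sum_{i=1}^n\E|X_i|^m,\qquad \alpha=\frac{|a|}{\sigma}.
\end{equation}
By H\"older's inequality, $n^{-1}\leq L_3^2\leq L_4$. Several results will require the further condition
\begin{equation}\label{M}
\E[X_i^3]=0\quad\text{and}\quad\E[X_i^4]<\infty,\qquad 1\leq i\leq n.
\end{equation}

For $a=0$ and i.i.d.\ summands, the convergence of $W_n$ to $Z$ is Proposition 2.2.12 of \cite{kkp01}, and the first error bounds are due to Gaunt \cite[Theorem 1.3]{g21}. The case of general $a$ was introduced by Daly, Gaunt and Sutcliffe \cite[Theorem 4.5]{dgs}. (Their statement prints the drift as $aB_{n-1}$. Their proof, and the limit law, require the factor $n$ in \eqref{wn}.) Both papers bound $\dK(W_n,Z)$ and $\dW(W_n,Z)$ by quantities of order $L_3$ and, under \eqref{M}, bound $d_{1,2}(W_n,Z)$ by a quantity of order $L_4$. As far as we know, these are the best rates available, and no total variation bound has been given. The rates are inherited from the central limit theorem, so they take no account of the smoothing effect of $B_{n-1}$.

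We measure this effect exactly. For $a\neq0$, we prove that
\begin{equation}\label{intro1}
\dTV(W_n,Z)\leq c_{\mathrm{TV}}L_3^{1/2}+CL_3
\end{equation}
and, under \eqref{M}, that
\begin{equation}\label{intro2}
\dK(W_n,Z)\leq c_{\mathrm{K}}L_3^{3/2}+CL_4,\qquad \sigma^{-1}\dW(W_n,Z)\leq c_{\mathrm{W}}L_3^{3/2}+CL_4.
\end{equation}
Here $c_{\mathrm{TV}}$, $c_{\mathrm{K}}$ and $c_{\mathrm{W}}$ are explicit functions of $\alpha$, and $C$ is a constant, which we do not compute, that depends only on $\alpha$. The summands need not be identically distributed or satisfy any smoothness condition. All three bounds are asymptotic equalities for Rademacher summands. Their orders are attained by every i.i.d.\ lattice sequence that meets the hypotheses, however many further moments are matched. The table lists the optimal rates for i.i.d.\ summands satisfying \eqref{M}.
\begin{center}
\renewcommand{\arraystretch}{1.2}
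\begin{tabular}{l|ccc}
 & $\dTV$ & $\dK$ & $\dW$\\ \hline
Bounds of \cite{dgs,g21} & none & $n^{-1/2}$ & $n^{-1/2}$\\
Optimal rate, $a\neq0$ & $n^{-1/4}$ & $n^{-3/4}$ & $n^{-3/4}$\\
Optimal rate, $a=0$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1}$
\end{tabular}
\end{center}
Asymmetry therefore helps in the Kolmogorov distance and hurts in the other two. In particular, the $O(n^{-1})$ bound of \cite{dgs} for $d_{1,2}$ extends to the Wasserstein distance if and only if $a=0$. For $a\neq0$, we show that it extends to $d_{1,1+\gamma}$ if and only if $\gamma\geq1/2$.

The new exponents arise because, for $av<0$, the map $u\mapsto uv+au^2$ has a critical point in $(0,\infty)$. The density of $Uv+aU^2$ then has an inverse square root singularity whose position moves with $v$. As a result, the random standardisation smooths the law of the sum by exactly half a derivative.

To obtain sharp constants, we approximate the truncated powers $x_+^{\pm1/2}$ by entire functions of exponential type. The use of such approximations in Berry--Esseen bounds goes back to Prawitz \cite{p72}, and our estimate for the modulus of a characteristic function is a simple version of those in \cite{p73}. Best $L^1$ and one-sided approximations of periodic fractional kernels were studied by Dzyadyk \cite{dz} and by Doronin and Ligun \cite{dl}. We construct the functions we need by the Laplace transform method of Graham and Vaaler \cite{gv}, which was applied to truncated integer powers by Littmann \cite{l06}; see also \cite{cl}. We claim no priority for these auxiliary functions.

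In Section \ref{sec2}, we express the three distances through fractional partial moments of the ordinary standardised sum (Proposition \ref{red}). In Section \ref{sec3}, we construct the approximating functions and deduce sharp bounds for these moments (Theorem \ref{gen}). Section \ref{sec4} contains the main results: the bounds \eqref{intro1} and \eqref{intro2} (Theorem \ref{upper}), the exact asymptotics that show their optimality (Theorem \ref{exact}), the threshold for smooth test functions (Theorem \ref{holder}), and the symmetric case (Theorem \ref{symm}).

\section{Reduction to fractional partial moments}\label{sec2}

By scaling and reflection, we may assume that $\sigma=1$ and $a\leq0$. We do so in Sections \ref{sec2} and \ref{sec3} and in all proofs. Unless we say otherwise, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend at most on $\alpha$. Integrals without limits are over $\R$, and $x_+^\nu$ equals $x^\nu$ for $x>0$ and $0$ for $x\leq0$.

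Let $V=n^{-1/2}\sum_{i=1}^nX_i$, taken independent of $U$, and let $\varphi$ be the density of $N$. Define
\[
D(v)=\PP(V\leq v)-\PP(N\leq v),\qquad J_\nu(z)=\int(v-z)_+^\nu\dd D(v),\quad \nu\in\{-\tfrac12,\tfrac12,1\}.
\]
The function $J_{-1/2}$ is defined almost everywhere, while $J_{1/2}$ and $J_1$ are continuous. Also $J_1'=D$ almost everywhere, and $J_1$ vanishes at $\pm\infty$. We shall use the known bounds
\begin{equation}\label{known}
\|D\|\leq CL_3,\qquad\|D\|_1\leq L_3,\qquad\text{and, under \eqref{M},}\quad\|J_1\|_1\leq2L_4.
\end{equation}
The first is the Berry--Esseen theorem, and the second is \cite[Corollary 4.2]{cgs}. For the third, \cite[Corollary 3.2]{g16} gives $|\E[f(V)]-\E[f(N)]|\leq2\|f''\|L_4$ for bounded $f$ with four bounded derivatives. A smooth cut-off extends this to all $f$ with $f''\in C_c^\infty(\R)$, and for these $f$ the left-hand side is $|\int f''J_1|$.

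We first replace $nB_{n-1}$ by its limit $U^2$.

\begin{lemma}\label{beta}
Let $W^*=UV+aU^2$. Then $\dTV(W_n,W^*)+\dW(W_n,W^*)\leq C/n$.
\end{lemma}

Next we isolate the singular part of $Q(y,s)=\PP(U^2-2sU\leq y)$. We ignore the value $y=0$, and for $y<0$ we write $y=-r^2$ with $r>0$. The function $Q$ vanishes unless $y>0$, or $y<0$ and $s>r$. In these two cases $Q=\PP(u_-\leq U\leq u_+)$, where
\[
\rho=\sqrt{s^2+y},\qquad u_\pm=s\pm\rho,\qquad\partial_yu_\pm=\pm\frac1{2\rho},\qquad\partial_su_\pm=\pm\frac{u_\pm}{\rho}.
\]
Let $\psi_1(u)=u\e^{-u^2}$ and $\psi_2(u)=2u^2\e^{-u^2}$ for $u>0$, and let both vanish for $u\leq0$. In the same two cases, $q_1=\partial_yQ$ and $q_2=\partial_sQ$ are given by
\[
q_j(y,s)=\frac{\psi_j(u_+)+\psi_j(u_-)}{\rho}.
\]
We write $q_j=M_j+R_j$, where $M_j=0$ for $y>0$ and
\[
M_j(-r^2,s)=\sqrt2\,\psi_j(r)r^{-1/2}(s-r)_+^{-1/2}.
\]

\begin{lemma}\label{rem}
For $j=1,2$ and $y\neq0$, the function $R_j(y,\cdot)$ is bounded and locally absolutely continuous. Moreover,
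\[
\sup_s\int|\partial_sR_j(y,s)|\dd y<\infty\quad(j=1,2),\qquad\sup_{y\neq0}\int|\partial_sR_2(y,s)|\dd s<\infty.
\]
\end{lemma}

These lemmas lead to the following formulas, from which both our upper and our lower bounds will follow.

\begin{proposition}\label{red}
Let $a<0$, $\lambda=2\alpha$ and $p(z)=4\sqrt2\,\lambda^{-2}z_+^{3/2}\e^{-z^2/\lambda^2}$.

\medskip
\noindent(i) We have
\begin{align}
\dTV(W_n,Z)&=\frac14\int p(z)|J_{-1/2}(z)|\dd z+O(L_3),\label{rtv}\\
\dK(W_n,Z)&=\|pJ_{1/2}\|+O(\|J_1\|+n^{-1}).\label{rk}
\end{align}
(ii) Suppose that \eqref{M} holds. Then, uniformly over Lipschitz $f$ with $\|f'\|\leq1$,
\begin{equation}\label{rf}
\E[f(W_n)]-\E[f(Z)]=\frac1\lambda\int f'\Big(\frac{z^2}{2\lambda}\Big)zp(z)J_{1/2}(z)\dd z+O(L_4).
\end{equation}
Consequently,
\begin{equation}\label{rw}
\dW(W_n,Z)=\frac1\lambda\int zp(z)|J_{1/2}(z)|\dd z+O(L_4).
\end{equation}
\end{proposition}

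\begin{proof}[Proof of Lemma \ref{beta}]
The density of $nB_{n-1}$ is $f_n(x)=(1-1/n)(1-x/n)^{n-2}$ on $(0,n)$, and that of $U^2$ is $\e^{-x}$. The function $\e^xf_n(x)$ increases up to $x=2$ and does not increase afterwards, so $f_n(x)\leq\e^{4/n}\e^{-x}$. Both densities have mean one. Hence
\[
\int_0^\infty(1+x)|f_n(x)-\e^{-x}|\dd x=2\int_0^\infty(1+x)(f_n(x)-\e^{-x})_+\dd x\leq4(\e^{4/n}-1).
\]
If $f$ is an indicator, or if $f(0)=0$ and $\|f'\|\leq1$, then $|\E[f(\sqrt xV+ax)]|\leq C(1+x)$. Integrating against $f_n(x)-\e^{-x}$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rem}]
We treat two regions. In the first, either $y>0$, or $y<0$ and $s\geq2r$. There $|s|\leq2\rho$ and $|u_\pm|\leq3\rho$. Summing over those $u\in\{u_-,u_+\}$ that are positive, we get
\[
|\partial_sq_j|\leq\sum_u\frac{u|\psi_j'(u)|+2\psi_j(u)}{\rho^2}\leq C\sum_u\frac{u^{j-1}}{\rho}\e^{-u^2/2}.
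\]
Now $1/\rho=2|\partial_yu|$ and $u/\rho=|\partial_su|$, and each positive root is monotone in each variable. On changing the variable to $u$, the contribution of $q_j$ to each integral in the lemma is at most $C\int_0^\infty(1+u)\e^{-u^2/2}\dd u$. For the contribution of $M_j$, note that $|\partial_sM_j|\leq\psi_j(r)r^{-1/2}(s-r)^{-3/2}$. The integral of this over $s\geq2r$ is $2\psi_j(r)/r\leq C$. Its integral over $r\leq s/2$ against $|\mathrm{d}y|=2r\dd r$ is at most $2\int_0^\infty\psi_j(r)r^{-1}\dd r<\infty$.

In the second region, $y<0$ and $s=r\tau$ with $1<\tau<2$. Here
\[
R_j=\frac{\Psi(\tau)-\Psi(1)}{r\sqrt{\tau-1}},\qquad\Psi(\tau)=\frac{\psi_j(u_+)+\psi_j(u_-)}{\sqrt{\tau+1}},\qquad u_\pm=r\big(\tau\pm\sqrt{\tau^2-1}\big)\in[r/4,4r].
\]
The derivative of $\psi_j(u_+)+\psi_j(u_-)$ with respect to $\tau$ is
\[
r\big(\psi_j'(u_+)+\psi_j'(u_-)\big)+r\tau\,\frac{\psi_j'(u_+)-\psi_j'(u_-)}{\sqrt{\tau^2-1}}.
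\]
By the mean value theorem, $|\Psi'|\leq C\max_{[r/4,4r]}(\psi_j+r|\psi_j'|+r^2|\psi_j''|)\leq Cr\e^{-r}$. It follows that $R_j\to0$ as $s\downarrow r$, and that
\[
|\partial_sR_j|\leq C\e^{-r}r^{-1/2}(s-r)^{-1/2}.
\]
The integral of this over $r<s<2r$ is at most $C$. Its integral over $s/2<r<s$ against $2r\dd r$ is at most $Cs\e^{-s/2}$. This proves the integral bounds.

Finally, $R_j(y,\cdot)$ is continuous, tends to zero at $\pm\infty$, and is smooth except at $s=r$, near which its derivative is integrable. This proves the first assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{red}]
We have $W^*/a=U^2-2UV/\lambda$ and $Z/a=U^2-2UN/\lambda$. Let $\Delta$ be the difference of the distribution functions of these two random variables. Since $q_1(\cdot,s)$ is the density of $U^2-2sU$, the function $\Delta$ is absolutely continuous and, almost everywhere,
\[
\Delta'(y)=\int q_1(y,v/\lambda)\dd D(v),\qquad\Delta(y)=\int Q(y,v/\lambda)\dd D(v)=-\int q_2(y,s)D(\lambda s)\dd s.
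\]
For $y<0$, put $z=\lambda r$, so that $|\mathrm{d}y|=2\lambda^{-2}z\dd z$. Then
\[
M_1(y,v/\lambda)=\frac{\lambda^2p(z)}{4z}(v-z)_+^{-1/2},\qquad M_2(y,s)=\partial_s\big[p(z)(\lambda s-z)_+^{1/2}\big].
\]
Therefore
\[
\Delta'(y)=\mathbb{I}(y<0)\frac{\lambda^2p(z)}{4z}J_{-1/2}(z)+E_1(y),\qquad\Delta(y)=\mathbb{I}(y<0)\,p(z)J_{1/2}(z)+E_2(y),
\]
where, after an integration by parts,
\[
E_1(y)=-\int\partial_sR_1(y,s)D(\lambda s)\dd s,\qquad E_2(y)=\frac1\lambda\int\partial_sR_2(y,s)J_1(\lambda s)\dd s.
\]
By Lemma \ref{rem}, $\|E_1\|_1\leq C\|D\|_1$, $\|E_2\|_1\leq C\|J_1\|_1$ and $\|E_2\|\leq C\|J_1\|$. We also have
\[
\dTV(W^*,Z)=\tfrac12\|\Delta'\|_1,\quad\dK(W^*,Z)=\|\Delta\|,\quad\E[f(W^*)]-\E[f(Z)]=\frac\lambda2\int f'(ay)\Delta(y)\dd y.
\]
Together with Lemma \ref{beta} and \eqref{known}, this gives \eqref{rtv}--\eqref{rf}. Since $f'$ can be any measurable function bounded by one, \eqref{rw} follows.
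\end{proof}

\section{Kernels for truncated powers}\label{sec3}

The characteristic function of $V$ is close to that of $N$ almost up to the frequency $\pi/L_3$. We may therefore subtract from $x_+^\nu$ a function that contains only lower frequencies, at little cost to $J_\nu$. We define the resulting kernels in Section \ref{sec3.1}, construct suitable ones in Section \ref{sec3.2}, and apply them in Section \ref{sec3.3}.

\subsection{Definition and preliminaries}\label{sec3.1}

We write $\widehat K(t)=\int K(x)\e^{-\ii tx}\dd x$ and use principal branches of powers. Away from $t=0$, the Fourier transform of the tempered distribution $x_+^\nu$ is $\Gamma(\nu+1)(\ii t)^{-\nu-1}$.

\begin{definition}
A \emph{kernel of order $\nu$} is a real integrable function $K$ such that $x^2K(x)$ is bounded and $\widehat K(t)=\Gamma(\nu+1)(\ii t)^{-\nu-1}$ for $|t|\geq2\pi$.
\end{definition}

We need some standard properties of the Hurwitz zeta function $\zeta(\cdot,\theta)$; see \cite[Section 25.11]{nist}. For $\nu=\pm1/2$, let $H_\nu$ be the function of period one that equals $\zeta(-\nu,\theta)$ for $0<\theta\leq1$, and set
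\begin{equation}\label{A}
A_\nu=\int_0^1|\zeta(-\nu,\theta)|\dd\theta.
\end{equation}
By Hurwitz's formula, $H_\nu$ has mean zero and Fourier series
\begin{equation}\label{hur}
\Gamma(\nu+1)\sum_{j\neq0}(2\pi\ii j)^{-\nu-1}\e^{2\pi\ii j\theta}.
\end{equation}
On $(0,1)$ we have $H_{1/2}'=H_{-1/2}/2$ and $H_{-1/2}'=-\zeta(3/2,\cdot)/2<0$. Hence $H_{-1/2}$ has a single zero $\theta_0$ in $(0,1)$. The function $H_{1/2}$ is continuous on $\R$ and strictly concave on $[0,1]$. It has its minimum $\zeta(-1/2)<0$ at the integers, its maximum at $\theta_0$, and two zeros $\theta_1,\theta_2$ with $0<\theta_1<\theta_0<\theta_2<1$. Concavity gives $0=\int_0^1H_{1/2}\geq(H_{1/2}(\theta_0)+\zeta(-1/2))/2$, so that
\begin{equation}\label{supH}
\|H_{1/2}\|=|\zeta(-1/2)|.
\end{equation}

\subsection{Construction of the kernels}\label{sec3.2}

\begin{lemma}\label{ker}
(i) For $\nu=\pm1/2$, there is a kernel $K_\nu$ of order $\nu$ with $\int K_\nu=0$ and $\|K_\nu\|_1=A_\nu$.

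\medskip
\noindent(ii) There are continuous kernels $K^+\geq0$ and $K^-\leq0$ of order $1/2$ with $\|K^\pm\|_1\leq|\zeta(-1/2)|$.
\end{lemma}

\begin{proof}
For $0<\theta\leq1$, let $\ell_\theta(u)=\e^{\theta u}/(1+\e^u)$. This function is log-concave, and
\[
\int\e^{-zu}\ell_\theta(u)\dd u=\frac{\pi}{\sin\pi(\theta-z)},\qquad\theta-1<\operatorname{Re}z<\theta.
\]
We consider four pairs consisting of an entire function $F$ and a positive function $g$:
\[
\begin{array}{lll}
\text{(a)}&F(z)=\sin\pi(\theta_0-z)\,\sin\pi z,&g=\pi^{-2}\,\ell_{\theta_0}*\ell_1;\\[2pt]
\text{(b)}&F(z)=z^{-1}\sin^2\pi z,&g=\pi^{-2}\,\ell_1'*\ell_1;\\[2pt]
\text{(c)}&F(z)=\sin\pi(\theta_1-z)\,\sin\pi(\theta_2-z),\quad&g=\pi^{-2}\,\ell_{\theta_1}*\ell_{\theta_2};\\[2pt]
\text{(d)}&F(z)=\sin^2\pi(\theta_0-z),&g=\pi^{-2}\,\ell_{\theta_0}*\ell_{\theta_0}.
\end{array}
\]
They will produce $K_{-1/2}$, $K^+$, $K_{1/2}$ and $K^-$, respectively.

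\medskip
\noindent\emph{Step 1: an entire approximation to $x_+^{1/2}$.} Let $b=\theta_1/2$. In each case $\int\e^{-zu}g(u)\dd u=1/F(z)$ on the strip $0<\operatorname{Re}z<b$. The first factor of each convolution is integrable against $1+\e^{-bu}$. The second factor and its first two derivatives are bounded in modulus by $C\min(1,\e^{bu})$. Hence $g$, $g'$ and $g''$ satisfy the same bound, and so do the function
\begin{equation}\label{k}
k(u)=\frac1{2\sqrt\pi}\int_0^\infty\big(g(u)-g(u-t)\big)t^{-3/2}\dd t
\end{equation}
and its derivative. Since $\int_0^\infty(1-\e^{-zt})t^{-3/2}\dd t=2\sqrt{\pi z}$, we have $\int\e^{-zu}k(u)\dd u=\sqrt z/F(z)$ on the strip. Thus the two expressions
\[
F(z)\int_{-\infty}^0\e^{-zu}k(u)\dd u\quad(\operatorname{Re}z<b),\qquad\sqrt z-F(z)\int_0^\infty\e^{-zu}k(u)\dd u\quad(\operatorname{Re}z>0)
\]
agree on the strip and define an entire function $G$. Using the first for $\operatorname{Re}z\leq b/2$ and the second elsewhere, we get
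\begin{equation}\label{type}
|G(z)|\leq C(1+|z|)^{1/2}\e^{2\pi|\operatorname{Im}z|}.
\end{equation}
For real $x\neq0$,
\begin{equation}\label{err}
x_+^{1/2}-G(x)=\sgn(x)F(x)I(x),\qquad I(x)=\int_0^\infty\e^{-|x|u}k(u\sgn x)\dd u.
\end{equation}

\noindent\emph{Step 2: signs in cases (a) and (b).} Here $g$ is increasing, because $\ell_1$ is. So $k\geq0$ and $0\leq I(x)\leq C/|x|$. Also $G(0)=0$, because $F(0)=0$. We define
\[
K_{-1/2}(x)=x_+^{-1/2}-\frac{G(x)}{x}=\frac{F(x)I(x)}{|x|},\qquad K^+(x)=x_+^{1/2}-G(x)=\frac{I(x)\sin^2\pi x}{|x|},
\]
in cases (a) and (b), respectively. Both functions are $O(x^{-2})$. The first has the sign of $F$, and the second is non-negative and vanishes at every integer.

\medskip
\noindent\emph{Step 3: signs in cases (c) and (d).} We first show that $k(0)=0$. Fourier inversion on a vertical line in the strip, followed by a passage to the imaginary axis, gives
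\[
k(0)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{\sqrt{\ii y}}{F(\ii y)}\dd y.
\]
If $F(z)=\sin\pi(\theta-z)\sin\pi(\theta'-z)$ with $0<\theta<\theta'<1$, then, for $y>0$,
\[
\frac{\sin\pi(\theta'-\theta)}{F(\ii y)}=\cot\pi(\theta-\ii y)-\cot\pi(\theta'-\ii y)=2\ii\sum_{j\geq1}\e^{-2\pi jy}\big(\e^{-2\pi\ii j\theta}-\e^{-2\pi\ii j\theta'}\big).
\]
Integrating term by term and comparing with \eqref{hur}, we obtain
\[
\operatorname{Re}\int_0^\infty\frac{\sqrt{\ii y}}{F(\ii y)}\dd y=\frac{H_{1/2}(\theta)-H_{1/2}(\theta')}{\sin\pi(\theta'-\theta)}.
\]
This vanishes in case (c). For case (d), let $\theta'\downarrow\theta=\theta_0$ and use $H_{1/2}'(\theta_0)=0$.

In both cases $g$ is log-concave, being a convolution of log-concave functions. Hence $g(u-t)/g(u)$ is non-decreasing in $u$ for each $t>0$, and \eqref{k} shows that $k/g$ is non-increasing. As $k(0)=0$ and $k'$ is bounded, we have $uk(u)\leq0$ and $|k(u)|\leq C|u|$. So $-Cx^{-2}\leq\sgn(x)I(x)\leq0$. We define $K_{1/2}$ in case (c), and $K^-$ in case (d), to be the function \eqref{err}. Each is $O(x^{-2})$ and has the sign of $-F$. In particular, $K^-\leq0$.

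\medskip
\noindent\emph{Step 4: the integrals.} Each of the four functions $K$ is integrable, and differs from the relevant $x_+^\nu$ by an entire function satisfying \eqref{type}. By the Paley--Wiener--Schwartz theorem, the Fourier transform of this entire function is supported in $[-2\pi,2\pi]$. So $K$ is a kernel of order $\nu$. Comparing Fourier coefficients with \eqref{hur} gives
\begin{equation}\label{per}
\sum_{j\in\mathbb{Z}}K(\theta+j)=H_\nu(\theta)+\int K.
\end{equation}
By continuity this holds for all $\theta\in(0,1)$, and also for $\theta=0$ if $\nu=1/2$. Every term on the left vanishes at $\theta=\theta_0,\,0,\,\theta_1,\,\theta_0$ in cases (a), (b), (c), (d), respectively. Therefore
\[
\int K_{\pm1/2}=0,\qquad\int K^+=|\zeta(-1/2)|,\qquad\int K^-=-H_{1/2}(\theta_0),
\]
and (ii) follows from \eqref{supH}. In cases (a) and (c), $F$ has period one, so for each $\theta$ the terms on the left of \eqref{per} have a common sign. Hence $\|K_\nu\|_1=\int_0^1|H_\nu|=A_\nu$.
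\end{proof}

\subsection{General bounds for fractional partial moments}\label{sec3.3}

In this subsection we assume that $L_3\leq1$, and we set
\[
h=2L_3\big(1+\sqrt{L_3}\big),\qquad T=2\pi/h,\qquad\eta(t)=\E[\e^{\ii tV}]-\e^{-t^2/2}.
\]

\begin{lemma}\label{low}
Let $m=3$, or let $m=4$ and suppose that \eqref{M} holds.

\medskip
\noindent(i) We have $\int_{-T}^T(1+t^{-2})|\eta(t)|\dd t\leq CL_m$.

\medskip
\noindent(ii) If $K$ is a kernel of order $\nu\in\{-1/2,1/2,1\}$, then, for almost all $z$,
\[
\bigg|J_\nu(z)-h^\nu\int K\Big(\frac{v-z}{h}\Big)\dd D(v)\bigg|\leq C(1+\|K\|_1)L_m.
\]
\end{lemma}

\begin{proof}
(i) Let $\xi_i=X_i/\sqrt n$ and $\tilde\xi_i=\xi_i-\xi_i'$, where $\xi_i'$ is an independent copy of $\xi_i$. Then $\sum_i\E[\tilde\xi_i^2]=2$, and the inequality $|\tilde\xi_i|^3\leq\tilde\xi_i^2(|\xi_i|+|\xi_i'|)$ gives $\sum_i\E|\tilde\xi_i|^3\leq4L_3$. We have $1-\cos x\geq cx^2(2\pi-|x|)_+^2$ for all $x$. The function $x\mapsto(2\pi-x)_+^2$ is convex and non-increasing, so Jensen's inequality with the weights $\tilde\xi_i^2/2$ yields
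\begin{equation}\label{praw}
|\E[\e^{\ii tV}]|^2\leq\exp\Big(-\sum_i\E[1-\cos t\tilde\xi_i]\Big)\leq\exp\big(-2ct^2(2\pi-2L_3|t|)_+^2\big).
\end{equation}

Suppose that $L_m|t|^m\leq1$. Then $t^2\leq n$, so $|\E[\e^{\ii t\xi_i}]-1|\leq t^2/(2n)\leq1/2$. By Taylor's theorem,
\[
\Big|\log\E[\e^{\ii t\xi_i}]+\frac{t^2}{2n}\Big|\leq\frac{t^4}{4n^2}+\frac{\E|t\xi_i|^m}{6}\leq\E|t\xi_i|^m,
\]
and hence $|\eta(t)|\leq2L_m|t|^m\e^{-t^2/2}$. If instead $L_m|t|^m>1$ and $|t|\leq\pi/(2L_3)$, then \eqref{praw} gives $|\eta(t)|\leq2\e^{-ct^2}\leq2L_m|t|^m\e^{-ct^2}$. The range $|t|\leq\pi/(2L_3)$ therefore contributes at most $CL_m$ to the integral.

For $\pi/(2L_3)\leq|t|\leq T$, we have $2\pi-2L_3|t|\geq\pi\sqrt{L_3}$, and \eqref{praw} gives $|\eta(t)|\leq2\e^{-c/L_3}$. This range contributes at most $CL_3^{-1}\e^{-c/L_3}\leq CL_3^2\leq CL_m$.

\medskip
\noindent(ii) Apply the transform $\int\e^{\ii tz}(\cdot)\dd z$, in the sense of tempered distributions, to the function inside the modulus. The result is
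\[
\eta(t)\big\{\Gamma(\nu+1)(\ii t)^{-\nu-1}-h^{\nu+1}\widehat K(ht)\big\}.
\]
To justify the first term, replace $x_+^\nu$ by $x_+^\nu\e^{-\varepsilon x}$, which replaces $\ii t$ by $\varepsilon+\ii t$, and let $\varepsilon\downarrow0$. Dominated convergence applies on both sides, because $\E|V|<\infty$ and $|\eta(t)|\leq t^2$. The displayed function vanishes for $|t|\geq T$, and elsewhere its modulus is at most $C(1+\|K\|_1)(1+t^{-2})|\eta(t)|$. Fourier inversion and part (i) complete the proof.
\end{proof}

\begin{theorem}\label{gen}
Suppose that $L_3\leq1$. Let $f\geq0$ be bounded, Lipschitz and integrable, and let $C_f$ denote a constant depending only on $f$.

\medskip
\noindent(i) We have
\begin{equation}\label{g1}
\int f|J_{-1/2}|\leq A_{-1/2}(2L_3)^{1/2}\int f\varphi+C_fL_3.
\end{equation}
(ii) Suppose further that \eqref{M} holds. Then
\begin{align}
\int f|J_{1/2}|&\leq A_{1/2}(2L_3)^{3/2}\int f\varphi+C_fL_4,\label{g2}\\
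|J_{1/2}(z)|&\leq|\zeta(-1/2)|(2L_3)^{3/2}\varphi(z)+CL_4,\qquad z\in\R,\label{g3}\\
\|J_1\|&\leq CL_4.\label{g4}
\end{align}
\end{theorem}

\begin{proof}
Every kernel satisfies $\int|x|^{1/2}|K(x)|\dd x<\infty$, and bounded Lipschitz functions are $1/2$-H\"older. So, for the kernels of Lemma \ref{ker} and uniformly in $z$,
\begin{equation}\label{npart}
h^\nu\,\E\Big[K\Big(\frac{N-z}{h}\Big)\Big]=h^{\nu+1}\int K(x)\varphi(z+hx)\dd x=h^{\nu+1}\varphi(z)\int K+O(h^{\nu+3/2}).
\end{equation}
In the same way, using $|\E[f(V)]-\E[f(N)]|\leq\|f'\|L_3$, we get
\[
h^\nu\int f(z)\,\E\Big|K_\nu\Big(\frac{V-z}{h}\Big)\Big|\dd z=h^{\nu+1}\int|K_\nu(x)|\,\E[f(V-hx)]\dd x\leq h^{\nu+1}A_\nu\int f\varphi+C_fh^{\nu+3/2}.
\]
Also $h^{\nu+1}=(2L_3)^{\nu+1}+O(L_3^{\nu+3/2})$. Since $\int K_\nu=0$ and $L_3^2\leq L_4$, inequalities \eqref{g1} and \eqref{g2} follow from Lemma \ref{low}(ii) with $K=K_\nu$.

For \eqref{g3}, apply Lemma \ref{low}(ii) with $K=K^+$ and discard the non-negative expectation involving $V$. By \eqref{npart}, this gives $J_{1/2}(z)\geq-h^{3/2}\|K^+\|_1\varphi(z)-CL_4$. Taking $K=K^-$ gives $J_{1/2}(z)\leq h^{3/2}\|K^-\|_1\varphi(z)+CL_4$. By continuity both bounds hold for all $z$.

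For \eqref{g4}, let $\widehat K(t)=-\max(|t|,2\pi)^{-2}$. This function is integrable and absolutely continuous, and its derivative has bounded variation. So $|K(x)|\leq C/(1+x^2)$, and $K$ is a kernel of order one. By \eqref{known}, $V$ and $N$ lie in any given interval of length $h$ with probability at most $Ch$. Hence $h|\int K((v-z)/h)\dd D(v)|\leq Ch^2\leq CL_4$, and Lemma \ref{low}(ii) applies.
\end{proof}

\section{Optimal asymmetric Laplace approximation}\label{sec4}

We now prove the main results. Sections \ref{sec4.1}--\ref{sec4.3} concern the case $a\neq0$, and Section \ref{sec4.4} the case $a=0$. The statements are for general $\sigma$, in the setting of \eqref{wn}.

\subsection{Upper bounds}\label{sec4.1}

With $A_{\pm1/2}$ as in \eqref{A} and $\alpha>0$, define
\begin{align*}
c_{\mathrm{TV}}&=\frac{\Gamma(5/4)A_{-1/2}}{\sqrt\pi}\cdot\frac{\alpha^{1/2}}{(1+2\alpha^2)^{5/4}},\\
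c_{\mathrm{K}}&=\frac{8|\zeta(-1/2)|}{\sqrt\pi}\Big(\frac3{4\e}\Big)^{3/4}\cdot\frac{1}{\alpha^{1/2}(1+2\alpha^2)^{3/4}},\\
c_{\mathrm{W}}&=\frac{8\,\Gamma(7/4)A_{1/2}}{\sqrt\pi}\cdot\frac{\alpha^{1/2}}{(1+2\alpha^2)^{7/4}}.
\end{align*}
The three numerical factors are approximately $0.62$, $0.36$ and $0.31$.

\begin{theorem}\label{upper}
Let $X_1,\ldots,X_n$ be independent with mean zero, variance $\sigma^2$ and finite third absolute moments. Let $a\neq0$ and $Z\sim\mathrm{AL}(0,a,\sigma)$. There is a constant $C$, depending only on $\alpha=|a|/\sigma$, for which the following hold.

\medskip
\noindent(i) We have $\dTV(W_n,Z)\leq c_{\mathrm{TV}}L_3^{1/2}+CL_3$.

\medskip
\noindent(ii) Suppose further that \eqref{M} holds. Then
\[
\dK(W_n,Z)\leq c_{\mathrm{K}}L_3^{3/2}+CL_4,\qquad\dW(W_n,Z)\leq\sigma\big(c_{\mathrm{W}}L_3^{3/2}+CL_4\big).
\]
\end{theorem}

\begin{proof}
The bounds are trivial if $L_3>1$, since $\dW(W_n,Z)\leq\E|W_n|+\E|Z|\leq2+2\alpha$. Otherwise, we insert the bounds of Theorem \ref{gen}, with $f(z)=p(z)$ and $f(z)=zp(z)$, into \eqref{rtv}, \eqref{rk} and \eqref{rw}. It remains to identify the constants. For $r>0$,
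\[
(p\varphi)(\lambda r)=\frac{4}{\sqrt{\pi\lambda}}\,r^{3/2}\e^{-(1+2\alpha^2)r^2}.
\]
Integrating and maximising this function, with $\lambda=2\alpha$, gives
\begin{equation}\label{const}
c_{\mathrm{TV}}=\frac{2^{1/2}A_{-1/2}}{4}\int p\varphi,\qquad c_{\mathrm{K}}=2^{3/2}|\zeta(-1/2)|\,\|p\varphi\|,\qquad c_{\mathrm{W}}=\frac{2^{3/2}A_{1/2}}{\lambda}\int zp\varphi\dd z,
\end{equation}
as required.
\end{proof}

\subsection{Exact asymptotics and lower bounds}\label{sec4.2}

\begin{theorem}\label{exact}
Let $X_1,X_2,\ldots$ be i.i.d.\ with mean zero, variance $\sigma^2$ and $\E|X_1|^3<\infty$, and let $a\neq0$. Let $\omega$ be the maximal span of $X_1/\sigma$ if its law is lattice, and let $\omega=0$ otherwise.

\medskip
\noindent(i) We have
\[
\lim_{n\to\infty}n^{1/4}\dTV(W_n,Z)=c_{\mathrm{TV}}(\omega/2)^{1/2}.
\]
(ii) Suppose further that $\E[X_1^3]=0$ and $\E[X_1^4]<\infty$. Then
\[
\lim_{n\to\infty}n^{3/4}\dK(W_n,Z)=c_{\mathrm{K}}(\omega/2)^{3/2},\qquad\lim_{n\to\infty}n^{3/4}\dW(W_n,Z)=\sigma c_{\mathrm{W}}(\omega/2)^{3/2}.
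\]
\end{theorem}

\begin{remark}
For Rademacher summands, $\PP(X_i=\pm\sigma)=1/2$, we have $\omega=2$, $L_3=n^{-1/2}$ and $L_4=n^{-1}$. Hence, for every $\alpha>0$, none of $c_{\mathrm{TV}}$, $c_{\mathrm{K}}$ and $c_{\mathrm{W}}$ can be decreased in Theorem \ref{upper}, whatever the value of $C$.
\end{remark}

\begin{remark}
Matching further moments cannot improve the rates. Indeed, for each $k\geq4$ there is a lattice law with the same first $k$ moments as $\sigma N$. To see this, note that the vector of these moments is interior to the convex hull of the curve $(x,\ldots,x^k)$, since a non-zero non-negative polynomial in $N$ has positive mean. It is therefore a finite convex combination of points of the curve with rational $x$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{exact}]
In this proof, constants may also depend on the law of $X_1$. Let $\delta=n^{-1/2}$ and $\beta(x)=\lfloor x\rfloor-x+1/2$. In the lattice case, choose $x_n$ with $\sum_{i\leq n}X_i\in x_n+\omega\mathbb{Z}$, and put
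\[
\vartheta_n(z)=\frac{x_n-z/\delta}{\omega},\qquad S_n(z)=\omega\beta(-\vartheta_n(z)).
\]
In the non-lattice case, put $\vartheta_n=S_n=0$. Esseen's expansions (\cite{e45}; see also \cite[Sections 42 and 43]{gk}) state that, uniformly in $z$,
\begin{equation}\label{ess}
\delta^{-1}D(z)=\varphi(z)\Big\{\frac{\E[X_1^3]}{6}(1-z^2)+S_n(z)\Big\}+o(1).
\end{equation}

By Fubini's theorem,
\begin{align}
\delta^{-1/2}J_{-1/2}(z)&=\frac12\int_0^\infty x^{-3/2}\,\frac{D(z+\delta x)-D(z)}{\delta}\dd x\quad\text{for almost all $z$},\label{f1}\\
\delta^{-3/2}J_{1/2}(z)&=-\frac12\int_0^\infty x^{-1/2}\,\frac{D(z+\delta x)}{\delta}\dd x.\label{f2}
\end{align}
We use \eqref{f2} only under the assumptions of part (ii). The corresponding identities for the sawtooth function are
\begin{equation}\label{f3}
H_{-1/2}(\theta)=\frac12\int_0^\infty\frac{\beta(x-\theta)-\beta(-\theta)}{x^{3/2}}\dd x,\qquad H_{1/2}(\theta)=-\frac12\int_0^\infty\frac{\beta(x-\theta)}{x^{1/2}}\dd x.
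\end{equation}
They follow on integrating by parts in the Euler--Maclaurin representation $H_\nu(\theta)=\lim\int_{(0,y]}x^\nu\dd\beta(x-\theta)$, where $y\to\infty$ through $\theta+1/2+\mathbb{Z}$.

Fix $0<\varepsilon<1$ and restrict the integrals to $\varepsilon\leq x\leq1/\varepsilon$. In \eqref{f1}, the range $x>1/\varepsilon$ contributes $O(\sqrt\varepsilon)$ uniformly in $z$, by \eqref{known}. The range $x<\varepsilon$ contributes $O(\sqrt\varepsilon)$ in $L^1(\mathrm{d}z)$, since $\int|D(z+\delta x)-D(z)|\dd z\leq2\delta x$. In \eqref{f2}, both ranges contribute $O(\sqrt\varepsilon)$ uniformly in $z$. For $x<\varepsilon$ this follows from \eqref{known}. For $x>1/\varepsilon$ we integrate by parts, noting that $\delta^{-1}D(z+\delta x)$ has the primitive $\delta^{-2}J_1(z+\delta x)$, which is bounded by \eqref{g4}. The same arguments apply to \eqref{f3}. There the truncation errors are $O(\sqrt\varepsilon)$ in $L^1(0,1)$ for the first identity, and uniformly for the second.

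On the restricted range we substitute \eqref{ess}. The term containing $\E[X_1^3]$ is absent from \eqref{f2}, and it contributes $o(1)$ to \eqref{f1} because it is uniformly continuous. We may replace $\varphi(z+\delta x)$ by $\varphi(z)$ with a uniform error $o(1)$. In the lattice case, $S_n(z+\delta x)=\omega\beta(x/\omega-\vartheta_n(z))$, so what remains is $\omega^{\nu+1}\varphi(z)$ times a truncation of the integral \eqref{f3} for $H_\nu(\vartheta_n(z))$.

If $\omega>0$, $f$ is integrable and of bounded variation, and $H$ is locally integrable with period one, then
\begin{equation}\label{avg}
\int f(z)H(\vartheta_n(z))\dd z\to\int f\cdot\int_0^1H,
\end{equation}
because the Riemann sums $\omega\delta\sum_jf(z+j\omega\delta)$ converge to $\int f$ uniformly in $z$. This controls, in particular, the truncation error in the first identity of \eqref{f3}. Letting $n\to\infty$ and then $\varepsilon\downarrow0$, we conclude that
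\[
\int p\,\big|n^{1/4}J_{-1/2}-\omega^{1/2}\varphi\,H_{-1/2}(\vartheta_n)\big|\to0,\qquad\big\|n^{3/4}J_{1/2}-\omega^{3/2}\varphi\,H_{1/2}(\vartheta_n)\big\|\to0.
\]

We insert these limits into \eqref{rtv}, \eqref{rk} and \eqref{rw}, whose error terms are $O(n^{-1/2})$, $O(n^{-1})$ and $O(n^{-1})$. This settles the case $\omega=0$. If $\omega>0$, we evaluate the two integrals by \eqref{avg}. For the supremum, the uniform continuity of $p\varphi$ and \eqref{supH} give $\|p\varphi H_{1/2}(\vartheta_n)\|\to\|p\varphi\|\,|\zeta(-1/2)|$. The theorem now follows from \eqref{const}.
\end{proof}

\subsection{Smooth test functions}\label{sec4.3}

The $O(n^{-1})$ bound of \cite[Theorem 4.5]{dgs} uses two derivatives of the test function. When $a\neq0$, exactly half a derivative can be saved.

\begin{theorem}\label{holder}
Let $a\neq0$ and $0<\gamma\leq1/2$, and suppose that \eqref{M} holds.

\medskip
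\noindent(i) With $C$ depending only on $\alpha$,
\[
d_{1,1+\gamma}(W_n/\sigma,Z/\sigma)\leq C\big(L_3^{3/2+\gamma}+L_4\big).
\]
In particular, $d_{1,3/2}(W_n/\sigma,Z/\sigma)\leq2CL_4$.

\medskip
\noindent(ii) If $X_1,X_2,\ldots$ are i.i.d.\ with a lattice law, then
\[
\liminf_{n\to\infty}n^{3/4+\gamma/2}\,d_{1,1+\gamma}(W_n/\sigma,Z/\sigma)>0.
\]
\end{theorem}

\begin{proof}
(i) We may assume that $L_3\leq1$. Let $f$ be a test function for $d_{1,1+\gamma}$, and put $g(z)=\lambda^{-1}f'(z^2/(2\lambda))zp(z)$. As $zp(z)$ is Lipschitz and decays rapidly, we have $\|g\|_1\leq C$ and $|g(z)-g(z')|\leq C|z-z'|^\gamma$. By \eqref{rf}, Lemma \ref{low}(ii) and the identity $\int K_{1/2}=0$,
\[
\E[f(W_n)]-\E[f(Z)]=h^{3/2}\iint K_{1/2}(x)\big(g(v-hx)-g(v)\big)\dd x\dd D(v)+O(L_4).
\]
The double integral is $O(h^\gamma)$, which proves (i).

\medskip
\noindent(ii) Let $\|f'\|\leq1$ and $0<\varepsilon\leq1$, and put $f_\varepsilon(x)=\varepsilon^{-1}\int_0^\varepsilon f(x+u)\dd u$. Then $\|f-f_\varepsilon\|\leq\varepsilon/2$, $\|f_\varepsilon'\|\leq1$ and $\|f_\varepsilon''\|\leq2/\varepsilon$. So $\varepsilon^\gamma f_\varepsilon/2$ is a test function for $d_{1,1+\gamma}$, and
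\[
\dW(W_n,Z)\leq\varepsilon\,\dTV(W_n,Z)+2\varepsilon^{-\gamma}d_{1,1+\gamma}(W_n,Z).
\]
Take $\varepsilon=\varepsilon_0n^{-1/2}$. By Theorem \ref{exact}, if $\varepsilon_0>0$ is small enough, then the first term on the right is at most half of the left-hand side for all large $n$. The left-hand side has exact order $n^{-3/4}$, and (ii) follows.
\end{proof}

\subsection{The symmetric case}\label{sec4.4}

As $\alpha\downarrow0$, the constants $c_{\mathrm{TV}}$ and $c_{\mathrm{W}}$ tend to zero, whereas $c_{\mathrm{K}}$ diverges. The rates at $a=0$ change accordingly.

\begin{theorem}\label{symm}
Let $a=0$. There are absolute constants $c,C>0$ for which the following hold.

\medskip
\noindent(i) We have $\dTV(W_n,Z)\leq CL_3$. If \eqref{M} holds, then also $\dW(W_n,Z)\leq C\sigma L_4$.

\medskip
\noindent(ii) For Rademacher summands, $\dW(W_n,Z)\geq c\sigma/n$ for all $n\geq2$, and $\dTV(W_n,Z)\geq\dK(W_n,Z)\geq c/\sqrt n$ for even $n$.
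\end{theorem}

\begin{proof}
(i) We may assume that $h\leq1/2$ and, by Lemma \ref{beta}, replace $W_n$ by $UV$. For an indicator $f$, put $g(v)=\E[f(Uv)]$, $\Lambda=D$ and $m=3$. For a smooth $f$ with $\|f'\|\leq1$, put $g(v)=-\E[Uf'(Uv)]$, $\Lambda=J_1$ and $m=4$. In both cases
\[
\E[f(UV)]-\E[f(UN)]=\int g\dd\Lambda,
\]
and $|g|\leq1$. Substituting $x=u|v|$ in the integral that defines $g$ and then differentiating, we find that $|g^{(j)}(v)|\leq C|v|^{-j}$ for $v\neq0$ and $j=1,2$. By \eqref{known}, \eqref{g4} and Lemma \ref{low}(i), each of
\[
\|\Lambda\|,\qquad\|\Lambda\|_1,\qquad\int_{[-2h,2h]}|\mathrm{d}\Lambda|,\qquad\int_{-T}^T\Big|\int\e^{\ii tv}\dd\Lambda(v)\Big|\dd t
\]
is at most $CL_m$. (For $\Lambda=J_1$, the third quantity is at most $4h\|D\|$, and the integrand in the fourth is $|\eta(t)/t|$.)

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $g=g_0+g_1+g_2$, where $g_0=g\chi(\cdot/h)$ and $g_2=g(1-\chi)$. The third bound above gives $|\int g_0\dd\Lambda|\leq CL_m$, and the second gives $|\int g_2\dd\Lambda|\leq\|g_2'\|\|\Lambda\|_1\leq CL_m$.

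The function $g_1$ is supported in $h\leq|v|\leq2$ and satisfies $\|g_1\|_1\leq C$ and $\|g_1''\|_1\leq C/h$. Fix a Schwartz function $\kappa$ with integral one whose Fourier transform is supported in $[-2\pi,2\pi]$, and let $\tilde g_1$ be the convolution of $g_1$ with $h^{-1}\kappa(\cdot/h)$. Fourier inversion and the fourth bound give $|\int\tilde g_1\dd\Lambda|\leq CL_m$. Finally,
\[
\Big|\int(g_1-\tilde g_1)\dd\Lambda\Big|\leq\|\Lambda\|\,\|g_1'-\tilde g_1'\|_1\leq CL_mh\|g_1''\|_1\leq CL_m.
\]

\noindent(ii) For even $n$, $W_n$ has an atom at zero of mass $2^{-n}\binom{n}{n/2}\geq c/\sqrt n$, which gives the Kolmogorov bound. For the Wasserstein bound, let $Y=nB_{n-1}$. Since $\log\cos x\leq-x^2/2-x^4/12$ on $[0,1]$, and $\PP(1\leq Y\leq2)\geq c$,
\[
\E[\cos W_n]=\E\big[\cos^n\sqrt{Y/n}\big]\leq\E\big[\e^{-Y/2-Y^2/(12n)}\big]\leq\E[\e^{-Y/2}]-c/n.
\]
The product of $B_{n-1}$ and an independent gamma random variable with shape $n$ and unit rate is standard exponential. Jensen's inequality therefore gives $\E[\e^{-Y/2}]\leq2/3=\E[\cos Z]$. Hence $\dW(W_n,Z)\geq c/n$.
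\end{proof}

\end{document}
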